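# Multilevel Programs with Inequality Constraints: Fibonacci convergence rates of the smoothing method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization problems with $L$ nested levels and smooth data, in which every complementarity condition $\lambda g=0$ is smoothed to $\lambda g=\tau$. We assume linear independence, partial strict complementarity and a second order condition at each level, and strict complementarity at the top. Then the smoothed solutions are locally unique and converge at a rate $\tau^{1/N}$, where the integer $N$ is at most the Fibonacci number $F_{L+1}$. The bound is attained, stably, by a linear-quadratic program with one constraint. The worst regular rates for $L=1,2,3,\dots$ are therefore $\tau,\tau^{1/2},\tau^{1/3},\tau^{1/5},\tau^{1/8},\dots$. For programs with chain structure whose responses are unique and continuous, the regularity assumptions are generic. In the extremal example, every convex $C^\infty$ smoothing of the plus function that is definable in an o-minimal structure also gives a Fibonacci decay of the exponent. If instead the program is first reduced to one program with complementarity constraints and then smoothed, the local rate at a regular solution is $O(\sqrt\tau)$ for every $L$.

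**Keywords:** multilevel programming, complementarity constraints, smoothing method, rate of convergence, genericity.

**MSC Subject Classification:** Primary 90C31; Secondary 90C33, 91A65, 65K05.

## 1. Introduction

We consider hierarchies of $L$ optimization problems in a variable $x=(x^1,\dots,x^L)\in\mathbb R^n$. Player $k$ chooses $x^k$. He knows the decisions of the higher levels and anticipates those of the lower ones. Player $L$ is the leader, and the others are followers. At level $k$ we write
$$x=(y,u),\qquad y=(x^1,\dots,x^k),\qquad u=(x^{k+1},\dots,x^L).$$
Let $X=X_1\times\dots\times X_L$ be compact, and put $Y_k=X_1\times\dots\times X_k$ and $U_k=X_{k+1}\times\dots\times X_L$. Player $k$ solves
$$P^k_0(u):\quad \min_{y\in Y_k} f_k(y,u)\quad\text{s.t.}\quad (y,u)\in\mathcal R^{k-1}_0,\quad g_{kj}(y,u)\ge0,\ j\in J_k. \tag{1}$$
Here $\mathcal R_0^0=\mathbb R^n$, and the *reaction set* $\mathcal R^k_0$ consists of all $(y,u)$ such that $y$ solves $P^k_0(u)$. The sets $J_k$ are finite, and all functions are $C^\infty$. The whole program is denoted by $P$. Its solution set is $\mathcal R^L_0$.

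The inequalities produce kinks in the reaction sets. The *smoothing method* replaces (1), for small $\tau>0$, by
$$P^k_\tau(u):\quad \min_{y\in Y_k} f_k(y,u)-\tau\sum_{j\in J_k}\log g_{kj}(y,u)\quad\text{s.t.}\quad (y,u)\in\mathcal R^{k-1}_\tau,\quad g_{kj}(y,u)>0, \tag{2}$$
with $\mathcal R^k_\tau$ defined in the same way. In the optimality conditions, this replaces $\lambda_{kj}g_{kj}=0$ by $\lambda_{kj}g_{kj}=\tau$.

For $L=2$ and a convex follower, this is the usual smoothing of the associated program with complementarity constraints (MPEC), with the leader's constraints placed in a barrier. Bouza and Still [2] proved that for generic MPECs the feasible sets and the minimizers converge at the rate $\sqrt\tau$. They also gave an example with rate $\tau^{1/3}$ [2, Example 5.1], which is not generic.

Our starting point is that a third player can have a stable incentive to steer the second into exactly this exceptional situation. A fourth player can do the same to the third, and so on. We determine the resulting rates at every depth.

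We call $P$ *well posed on $X$* if, for each $k$ and all $u$ in a neighborhood of $U_k$, the problem $P^k_0(u)$ has exactly one solution, and this solution lies in $\operatorname{int}Y_k$ and depends continuously on $u$. We call $P$ a *chain* if $f_k$ depends only on $x^1,\dots,x^{k+1}$ and $g_{kj}$ only on $x^1,\dots,x^k$. Let $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$. With the regularity conditions of Section 2, we prove the following.

* At a regular solution $\bar x$, the smoothed solutions satisfy $\|x_\tau-\bar x\|=O(\tau^{1/N})$. The integer $N\le F_{L+1}$ is read off from the pattern of vanishing multipliers, and the rate is exact if some constraint is active (Theorem 4.2).
* If $P$ is regular on all of $X$, the reaction sets of level $k$ converge at the rate $\tau^{1/F_{k+2}}$ (Theorem 4.1).
* The value $N=F_{L+1}$ occurs on an open set of programs (Example 2.1 and Theorem 5.2).
* Well posed chains are generically regular. For other well posed programs, only the linear independence condition of the followers remains as an assumption (Theorem 5.1).
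* In Example 2.1 with $L\ge4$, a definable convex $C^\infty$ smoothing function with parameter $\mu$ gives at best the rate $\mu^{1/F_{L-1}+o(1)}$ (Theorem 6.1).
* There is an explicit MPEC reformulation of $P$ whose smoothing converges locally at the rate $\sqrt\tau$ at every regular solution, for every $L$ (Theorem 6.2).

Section 2 contains the basic example and the definitions. Section 3 treats one level, and Section 4 iterates the result. Section 5 deals with genericity, and Section 6 with modifications of the method.

We write $\mathcal C=\{(r,s)\in\mathbb R^2_+: rs=0\}$. The notation $\alpha\asymp\beta$ means that $\alpha/\beta$ stays between two positive constants.

We close with earlier work. The smoothing of MPECs is analyzed in [6, 7], and rates are given in [12, 2]. The underlying genericity theory is due to Scholtes and Stöhr [16], and its bilevel version is in [1]. Our Lemma 3.1 develops the change of coordinates and the elimination of multipliers used in [2, Theorem 5.1]. For $\tau=0$ it is a stability statement of the familiar kind in [13, 15].

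For more levels, Sato, Tanaka and Takeda [14] give a gradient method for unconstrained followers with unique responses. Li, Sojoudi, Tomlin and Fridovich-Keil [11] combine nested smoothing with linearized responses to compute feedback Stackelberg equilibria. Their necessary conditions for the unsmoothed game assume strict complementarity. We know of no earlier sharp rate for (2) with $L\ge3$.

The recursion for the exponents is known in geometry. It governs the Cartan prolongations of the plane curves $x_1x_2=t$, which were computed by Colley and Kennedy [4]. Fibonacci numbers appear in the same tower of spaces as degrees of nonholonomy, see Jean [9]. What is shown here is that this recursion controls the smoothing of regular multilevel programs of any dimension.

## 2. A motivating example and regularity conditions

EXAMPLE 2.1 Let $L\ge2$, $x^k\in\mathbb R$ and $w_k=x^1+\dots+x^k$. The only constraint is $x^1\ge0$ at level 1. The objectives are
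$$f_1=\tfrac12w_2^2,\qquad f_k=w_{k-1}+\tfrac12w_{k+1}^2\quad(1<k<L),\qquad f_L=w_{L-1}+w_L .$$
No set $X$ is needed here. We claim that for $k<L$ the reaction set of level $k$ is parametrized by the free variables $x^{k+2},\dots,x^L$ and the curve
$$w_k^{F_{k+1}}\,w_{k+1}^{F_k}=c_k\tau,\qquad w_k,w_{k+1}\ge0, \tag{3}$$
where $c_1=1$ and $c_{k+1}=c_k(F_k/F_{k+1})^{F_{k+1}}$.

For $k=1$ this is the optimality condition. If $k+1<L$, player $k+1$ minimizes $w_k+\frac12(w_{k+1}+x^{k+2})^2$ on (3). For $\tau=0$ the unique solution is $w_k=0$, $w_{k+1}=\max(-x^{k+2},0)$. For $\tau>0$ the objective is strictly convex in $w_{k+1}$, and its minimizer is characterized by
$$w_k=(F_{k+1}/F_k)\,w_{k+1}w_{k+2}.$$
Substitution in (3) proves the claim.

The leader minimizes $w_{L-1}+w_L$ on the last curve. Thus $P$ has the solution $\bar x=0$, whereas for $\tau>0$
$$w_{L-1}\asymp w_L\asymp\tau^{1/F_{L+1}} .$$
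Since $c_{L-1}\ge2^{-F_{L+1}}$, the error in the optimal value is at least $\frac12\tau^{1/F_{L+1}}$. For ten levels and $\tau=10^{-16}$ it exceeds $0.3$.

The example suggests that we enlarge the class of smoothed complementarity constraints so that it is closed under passing to the next level.

DEFINITION 2.1 A *weighted system* $\Sigma$ consists of a finite set $E\subset\mathbb N$ containing 1, finitely many smooth functions $h_l,r_i,s_i$ of $x$ and of a parameter $e=(e_d)_{d\in E}$, and positive integers $p_i,q_i$. With all functions evaluated at $e(\tau)=(\tau^{1/d})_{d\in E}$, its solution set for $\tau\geq 0$ is
$$\Sigma(\tau)=\{x:\ h_l=0,\quad r_i,s_i\ge0,\quad r_i^{p_i}s_i^{q_i}=\tau\ \text{ for all } l,i\}.$$
We call $(r_i,s_i)$ a *pair* of *weight* $(p_i,q_i)$, and put $d_i=p_i+q_i$. The *order* $D(\Sigma)$ is the largest of the numbers $d_i$ and $d\in E$. A point $\bar x$ is a *vertex* if all $h_l,r_i,s_i$ vanish at $(\bar x,0)$. The functions need only be defined near that point.

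Let $\bar x=(\bar y,\bar u)$ be a vertex of $\Sigma$, and let $f,g_j$ be smooth with $g_j(\bar x)\ge0$. Put $J=\{j:g_j(\bar x)=0\}$. We consider
$$Q_\tau(u):\quad\min_y\ f-\tau\sum_j\log g_j\quad\text{s.t.}\quad(y,u)\in\Sigma(\tau),\quad g_j>0 .$$
For $\tau=0$ the logarithms are omitted and the constraints read $g_j\ge0$. The first regularity condition is MPEC-LICQ.

**(R1)** The gradients with respect to $y$ of all $h_l,r_i,s_i$ and $g_j$, $j\in J$, are linearly independent at $(\bar x,0)$.

Under (R1), choose a subvector $z$ of $y$ such that $(h,r,s,g_J,z,u,e)$ are local coordinates. Put
$$\psi=f-e_1\sum_{j\notin J}\log g_j .$$
Subscripts on $\psi$ denote partial derivatives in these coordinates. They are smooth functions of $(x,e)$. The values $\rho_i,\sigma_i,\gamma_j$ of $\psi_{r_i},\psi_{s_i},\psi_{g_j}$ at $(\bar x,0)$ are the *multipliers*.

**(R2)** $\psi_z(\bar x,0)=0$, all multipliers are nonnegative, and $\rho_i+\sigma_i>0$ for all $i$.

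Let $a$ collect those coordinates $r_i,s_i,g_j$ whose multiplier is positive. Let $b$ collect the remaining ones together with $z$.

**(R3)** The matrix $\psi_{bb}(\bar x,0)$ is positive definite.

Condition (R2) is strong stationarity with the partial strict complementarity of [12]. Condition (R3) is the strong second order condition.

Assume (R1)–(R3). After exchanging $(r_i,p_i)$ with $(s_i,q_i)$ where necessary, we have $\sigma_i>0$ for all $i$. Put
$$t_i=\frac{q_i\,\psi_{r_i}}{p_i\,\psi_{s_i}} .$$
The *derived system* $\Sigma'$ has the set $E'=E\cup\{d_i:\rho_i>0\}$. Its equations are $h=0$, $\psi_z=0$ and
$$s_i=r_it_i\ \ (\text{all }i),\qquad r_i=e_{d_i}\,t_i^{-q_i/d_i}\ \ (\rho_i>0),\qquad g_j=e_1/\psi_{g_j}\ \ (\gamma_j>0). \tag{4}$$
Its pairs are
$$(r_i,t_i)\ \text{ of weight }(p_i+q_i,\,q_i)\ \ (\rho_i=0),\qquad (g_j,\psi_{g_j})\ \text{ of weight }(1,1)\ \ (\gamma_j=0). \tag{5}$$

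The point $\bar x$ is a vertex of $\Sigma'$. The following facts are read off from (4) and (5).

* **(D1)** The numbers of equations and of pairs of $\Sigma'$ add up to $\dim y$.
* **(D2)** The vertices of $\Sigma'$ are the points in its domain where $h=r=s=g_J=\psi_b=0$ for $e=0$.
* **(D3)** At $(\bar x,0)$, the $x$-differentials of the functions of $\Sigma'$ arise from $dh,dr,ds,dg_J,d\psi_b$ by an invertible linear transformation.

DEFINITION 2.2 Let $\Sigma_0$ be the empty system with $E=\{1\}$. A point $\bar x$ is *$k$-regular* if, successively for $l=1,\dots,k$, we have $g_{lj}(\bar x)\ge0$ and (R1)–(R3) hold at level $l$ for $\Sigma_{l-1},f_l,g_{lj}$. Here $\Sigma_l=\Sigma_{l-1}'$, for some choice of $z$.

A *regular solution* is an $L$-regular point at which all multipliers of level $L$ are positive. In that case $\Sigma_L$ has no pairs, and we put $N(\bar x)=D(\Sigma_L)$.

The program is *regular on $X$* if it is well posed on $X$, every point of $\mathcal R^k_0\cap X$ is $k$-regular for each $k$, and its solution is a regular solution.

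These conditions involve only the systems at $e=0$, and hence only the unsmoothed program.

In Example 2.1 the origin is a regular solution. For $k<L$, the system $\Sigma_k$ consists of equations $w_{l-1}=\text{const}\cdot w_lw_{l+1}$, $2\le l\le k$, and one pair $(w_k,\text{const}\cdot w_{k+1})$ of weight $(F_{k+1},F_k)$. All the constants are positive. Hence $N(0)=F_{L+1}$.

LEMMA 2.1 *At a $k$-regular point, $D(\Sigma_k)\le F_{k+2}$. At a regular solution, $N(\bar x)\le F_{L+1}$.*

PROOF. By (5) and induction, every weight of $\Sigma_k$ satisfies $\max(p,q)\le F_{k+1}$ and $\min(p,q)\le F_k$. The set $E$ of $\Sigma_k$ consists of 1 and of sums $p+q$ from earlier systems. Its elements are therefore at most $F_{k+1}$. □

## 3. Optimality conditions for a single level

The next lemma shows that the reaction set over a weighted system is again given by a weighted system.

LEMMA 3.1 *Let (R1)–(R3) hold, and let $Y$ be a sufficiently small open neighborhood of $\bar y$. Then the following is true for all $(u,\tau)$ near $(\bar u,0)$ with $\tau\ge0$.*

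*(a) The problem $Q_\tau(u)$ has exactly one local minimizer $\eta(u,\tau)$ in $Y$. It is the global minimizer on $Y$, and it is the only $y\in Y$ with $(y,u)\in\Sigma'(\tau)$.*

*(b) The map $\eta$ is continuous and $\eta(\bar u,0)=\bar y$. The minimal value tends to $f(\bar x)$ as $(u,\tau)\to(\bar u,0)$.*

*(c) $\|\eta(u,\tau)-\eta(u,0)\|\le C\tau^{1/D(\Sigma')}$, with $C$ independent of $(u,\tau)$.*

PROOF. We put $h=0$ and let $(a,b)$ range over a small compact box $W$ centered at the point $(0,\bar b)$ that corresponds to $\bar x$. For $(u,e)$ near $(\bar u,0)$, we may assume that $\psi_a>0$ and $g_J\le1$ on $W$.

*Step 1: local minimizers in the interior of $W$ solve $\Sigma'$.* Let $\tau>0$. The curve $r_i^{p_i}s_i^{q_i}=\tau$ has the tangent $(q_ir_i,-p_is_i)$. Stationarity therefore means
$$\psi_z=0,\qquad g_j\psi_{g_j}=\tau\ \ (j\in J),\qquad s_i=r_it_i .$$
Given the last equation, feasibility of the $i$th pair is equivalent to $r_i,t_i>0$ and $r_i^{p_i+q_i}t_i^{q_i}=\tau$. This gives (4) and (5).

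Let $\tau=0$. A positive component of $a$ could be decreased without losing feasibility, so $a=0$. On $\{a=0\}$ all $s_i$ vanish, and only sign constraints on $b$ remain. Their optimality conditions are $\psi_z=0$ and (5). The equations (4) hold as well.

*Step 2: $\Sigma'$ has at most one solution in $W$.* There is one equation in (4) for each component of $a$. At the base point, their differentials in $(a,b)$ are
$$ds_i-t_i\,dr_i,\qquad dr_i\ \ (\rho_i>0),\qquad dg_j\ \ (\gamma_j>0).$$
Here $t_i=0$ whenever $r_i$ belongs to $b$. Hence (4) is locally equivalent to $a=A(b,u,e)$, where $A$ is smooth and $A_b=0$ at the base point.

Substitute $a=A(b,u,e)$ in the functions
$$\psi_z,\qquad \psi_{g_j}\ \ (\gamma_j=0),\qquad \sigma_i\psi_{r_i}/\psi_{s_i}\ \ (\rho_i=0),$$
and call the resulting vector $V(b,u,e)$. At the base point $\psi_b=0$ and $A_b=0$, so $V_b=\psi_{bb}$. By (R3), after shrinking $W$, there is $c>0$ with
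$$(b-b')^T\big(V(b,u,e)-V(b',u,e)\big)\ge c\|b-b'\|^2 . \tag{6}$$

At a solution of $\Sigma'$, the $z$-components of $V$ vanish. Every other pair $(b_\nu,V_\nu)$ lies on a fixed curve $b_\nu^pV_\nu^q=\text{const}\cdot\tau$ in $\mathbb R^2_+$. Two points of such a curve satisfy $(b_\nu-b_\nu')(V_\nu-V_\nu')\le0$, also for $\tau=0$. By (6), two solutions for the same $(u,\tau)$ coincide.

*Step 3: existence and continuity.* Since $\psi_a>0$ and (R3) holds, $(0,\bar b)$ is the unique minimizer of $\psi$ on $W\cap\{a\ge0\}$ for $(u,e)=(\bar u,0)$.

The problem $Q_\tau(u)$ restricted to $W$ has the feasible point
$$r_i=s_i=\tau^{1/d_i},\qquad g_j=\tau,\qquad z=\bar z,$$
whose objective value tends to $f(\bar x)$. A minimizer exists by compactness, because the barrier tends to $+\infty$ as $g_j\downarrow0$. The barrier terms with $j\in J$ are nonnegative on $W$. So every limit of minimizers as $(u,\tau)\to(\bar u,0)$ satisfies $a\ge0$ and $\psi\le f(\bar x)$, and therefore equals $(0,\bar b)$. The minimal values tend to $f(\bar x)$.

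In particular, the minimizers eventually lie in $Y$ and in the interior of $W$. Steps 1 and 2 now give (a). The unique solution of $\Sigma'$ in $W$ has a closed graph, so it is continuous. This proves (b).

*Step 4: the estimate.* Put $\delta=\tau^{1/D(\Sigma')}$, so that $e(\tau)=O(\delta)$. Let $b$ and $b^0$ belong to $\eta(u,\tau)$ and $\eta(u,0)$. Put
$$\Delta b=b-b^0,\qquad \Delta V=V(b,u,e(\tau))-V(b^0,u,0).$$
For each pair, $\epsilon_\nu=\min(b_\nu,V_\nu)=O(\delta)$. Both $(b_\nu-\epsilon_\nu,V_\nu-\epsilon_\nu)$ and $(b^0_\nu,V^0_\nu)$ lie in $\mathcal C$. Thus $(\Delta b_\nu-\epsilon_\nu)(\Delta V_\nu-\epsilon_\nu)\le0$, which implies
$$\Delta b_\nu\Delta V_\nu\le\epsilon_\nu(\Delta b_\nu+\Delta V_\nu).$$
We sum these inequalities and use (6) and the Lipschitz continuity of $V$. This gives $c\|\Delta b\|^2\le C\delta(\|\Delta b\|+\delta)$. Hence $\Delta b=O(\delta)$, and (c) follows because $y$ is a smooth function of $(b,u,e)$. □

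## 4. The convergence behavior of the reaction sets and of the solutions

THEOREM 4.1 *(a) Let $P$ be regular on $X$. Then, for each $k$, all small $\tau\ge0$ and all $u$ in a neighborhood of $U_k$, the problem $P^k_\tau(u)$ has a unique solution $\eta_k(u,\tau)$. It is continuous in $(u,\tau)$, and*
$$\max_{u\in U_k}\|\eta_k(u,\tau)-\eta_k(u,0)\|=O\big(\tau^{1/F_{k+2}}\big).$$
*The same bound holds for the Hausdorff distance between $\mathcal R^k_\tau\cap X$ and $\mathcal R^k_0\cap X$.*

*(b) Let $\bar x$ be a regular solution. Then there are arbitrarily small products $X$ of closed balls centered at $\bar x$ on which $P$ is well posed, has the solution $\bar x$, and satisfies the conclusions of (a).*

PROOF. For a $k$-regular point $\bar x=(\bar y,\bar u)$ with systems $\Sigma_0,\dots,\Sigma_k$, consider the following statement.

$(*_k)$ For $(u,\tau)$ near $(\bar u,0)$, the unique solution of $P_\tau^k(u)$ is the point $\eta(u,\tau)$ that Lemma 3.1 associates with $\Sigma_{k-1},f_k,g_{kj}$.

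It implies that $\mathcal R^k_\tau=\Sigma_k(\tau)$ in a fixed neighborhood of $\bar x$ for all small $\tau$.

(a) We prove $(*_k)$ at all $\bar x\in\mathcal R^k_0\cap X$ by induction. The assertions for level $k$ then follow from Lemmas 2.1 and 3.1 and a finite cover of $U_k$.

By $(*_{k-1})$, or trivially if $k=1$, the problems $P^k_\tau(u)$ and $Q_\tau(u)$ agree on a small neighborhood $Y\subset Y_k$ of $\bar y$. Suppose that $(*_k)$ fails. Then there are $(u_\nu,\tau_\nu)\to(\bar u,0)$ and feasible points $y_\nu\in Y_k\setminus Y$ that are at least as good as $\eta(u_\nu,\tau_\nu)$.

Let $y^*\notin Y$ be a limit point of $(y_\nu)$. By the continuity of $\eta_{k-1}$, it is feasible for $P_0^k(\bar u)$. The barrier terms are bounded below by $-C\tau_\nu$, so Lemma 3.1(b) gives $f_k(y^*,\bar u)\le f_k(\bar x)$. This contradicts the uniqueness of $\bar y$.

(b) We choose $X_1,X_2,\dots$ in this order. Suppose that $X_1,\dots,X_{k-1}$ have been chosen so that $(*_{k-1})$ holds at $\bar x$. Take a small $Y$ as in Lemma 3.1. Since $\eta_{k-1}$ is continuous, we can choose $X_k$ so small that all feasible points of $P^k_\tau(u)$ lie in $Y$ for $(u,\tau)$ near $(\bar u,0)$. For $(u,\tau)$ still closer, $\eta(u,\tau)\in\operatorname{int}Y_k$. This proves $(*_k)$. The later balls are taken so small that $U_k$ lies in the neighborhood just obtained. □

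THEOREM 4.2 *In either case of Theorem 4.1, let $\bar x$ and $x_\tau$ be the solutions of the original and of the smoothed program, and let $N=N(\bar x)\le F_{L+1}$. Then there is a smooth map $\xi$ with $\xi(0)=\bar x$ such that, for small $\tau$,*
$$x_\tau=\xi\big(\tau,\tau^{1/2},\dots,\tau^{1/N}\big).$$
*In particular $\|x_\tau-\bar x\|=O(\tau^{1/N})$. If at least one constraint $g_{kj}$ is active at $\bar x$, then*
$$\|x_\tau-\bar x\|\asymp\tau^{1/N}.$$

PROOF. By (D1), $\Sigma_L$ consists of $n$ equations. At level $L$ we have $b=z$, so their Jacobian is nonsingular by (D3) and (R3). Since $x_\tau\in\Sigma_L(\tau)$, the Implicit Function Theorem gives $\xi$.

Let $N\ge2$, and let $\Sigma_k$ be the first system whose set $E$ contains $N$. Then $\Sigma_{k-1}$ has a pair $(r,s)$ with $p+q=N$, and this pair depends only on parameters $e_d$ with $d<N$. As $x_\tau\in\Sigma_{k-1}(\tau)$, we obtain
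$$\tau^{1/N}\le\max(r,s)\le C\big(\|x_\tau-\bar x\|+\tau^{1/(N-1)}\big).$$
This proves the lower bound.

If $N=1$, no system has a pair. Every active constraint then has a positive multiplier, and (4) gives $g_{kj}(x_\tau)\asymp\tau$. The lower bound follows again. □

REMARK 4.1 The exponent can be computed for each active constraint separately. A constraint with positive multiplier contributes 1. Otherwise it creates a pair of weight $(1,1)$. At each higher level where one multiplier of the pair vanishes, the weight $(p,q)$ becomes $(p+q,q)$ or $(p+q,p)$. At the first level where both are positive, the pair contributes $p+q$ and disappears. The exponent $N$ is the largest contribution.

Not every integer is possible. For five levels, $N\in\{1,2,3,4,5,7,8\}$.

## 5. Genericity and stability of the regularity conditions

We perturb $P$ by adding to each $f_k$ a polynomial of degree at most two in $x^1,\dots,x^k$, and to each $g_{kj}$ a constant. Let $\pi$ be the vector of all these coefficients, and $P(\pi)$ the perturbed program. Chains remain chains under this perturbation.

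THEOREM 5.1 *For every $P$ and almost every $\pi$, the following holds for every $X$ on which $P(\pi)$ is well posed. Either $P(\pi)$ is regular on $X$, or (R1) fails at some level $k<L$ at a $(k-1)$-regular point of $\mathcal R^k_0\cap X$. If $P$ is a chain, then $P(\pi)$ is regular on $X$.*

The proof treats the set of stationary points as a piecewise smooth space, as Kojima and Hirabayashi [10] do for nonlinear programs. We use the parametric transversality theorem [8]: if a smooth family of maps is transversal to a submanifold, then so is almost every member. We also use Brouwer's invariance of domain: a continuous injection from an open subset of $\mathbb R^d$ into $\mathbb R^d$ is open.

PROOF. Throughout, $e=0$.

*Step 1: the exceptional set.* The construction of $\Sigma_{k-1}$ involves finitely many discrete choices: the sets $J$, the vectors $z$, the exchanges within pairs, and the lists of positive multipliers. For fixed choices, the formulas of Section 2 define smooth functions $h,r,s$ on an open set of points $(x,\pi)$. This is the set where the inverted Jacobians are nonsingular and the quantities declared positive are positive. The functions do not depend on the part of $\pi$ that belongs to level $k$.

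Fix also $J$ and $z$ at level $k$, and a list $b$ consisting of $z$ and any of the coordinates $r_i,s_i,g_j$. Let $\mathcal M$ be the manifold of points with $h=r=s=g_J=0$ at which $\nabla_y(h,r,s,g_J,z)$ is nonsingular. We require three conditions.

* **(T1)** At each point with $h=r=s=g_J=0$ where $dh,dr,ds$ are independent, $dh,dr,ds,dg_J$ are independent.
* **(T2)** Zero is a regular value of $\psi_b$ on $\mathcal M$.
* **(T3)** On $Z=\{x\in\mathcal M:\psi_b=0\}$, the map $\psi_{bb}$ is transversal to each manifold of symmetric matrices of fixed rank.

By Sard's theorem, (T1) holds for almost all constants added to $g_J$. At a fixed $x$, the coefficients added to $f_k$ vary the gradient and Hessian of $f_k$ in $y$ arbitrarily. They therefore act submersively on $(\psi_b,\psi_{bb})$. For almost all coefficients, this map on $\mathcal M$ is transversal to the product of $\{0\}$ with each rank manifold, which gives (T2) and (T3).

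The sets of bad $\pi$ are projections of locally closed sets, so they are measurable. By Fubini's theorem they are null. We fix $\pi$ outside their finite union.

*Step 2: condition (R1).* We argue by induction on $k$. Suppose that all points of $\mathcal R^l_0\cap X$ are $l$-regular for $l<k$, and let $\bar x\in\mathcal R^k_0\cap X$. The first $k-1$ steps in the proof of Theorem 4.1(a) show that $\mathcal R^{k-1}_0=\Sigma_{k-1}(0)$ near $\bar x$.

By (D3) and (T2) at level $k-1$, the functions of $\Sigma_{k-1}$ have independent differentials at $\bar x$. By (T1), this remains true after adding the active constraints of level $k$. For $k=L$, this is (R1). For a chain it is also (R1), since these functions then depend only on $x^1,\dots,x^k$. In the remaining case we may assume (R1), as otherwise the second alternative of the theorem holds.

*Step 3: condition (R2).* Let $\eta(u)$ be the solution of $P^k_0(u)$. For $u$ near $\bar u$, the point $(\eta(u),u)$ is near $\bar x$ and satisfies the first order conditions
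$$h=0,\qquad\psi_z=0,\qquad(g_j,\psi_{g_j})\in\mathcal C,\qquad(r_i,s_i,\psi_{r_i},\psi_{s_i})\in\mathcal D,$$
where, in coordinates $(r,s,\rho,\sigma)$,
$$\mathcal D=\{r\ge0,\ s=\rho=0\}\cup\{r=s=0,\ \rho,\sigma\ge0\}\cup\{s\ge0,\ r=\sigma=0\}.$$
The set $\mathcal D$ is the union of five quadrants, spanned by consecutive members of the list of half-axes $-\sigma,r,\sigma,\rho,s,-\rho$. So $\mathcal D$ is homeomorphic to a closed half-plane, with the origin on the boundary. The set $\mathcal C$ is homeomorphic to a line.

At $\bar x$ all multipliers are nonnegative, by minimality. Define $a$ and $b$ as in Section 2, and let $\beta$ be the number of vanishing multipliers. As in Lemma 3.1, $a=0$ along the graph of $\eta$. By (T2), the $\dim y+\beta$ functions $h,r,s,g_J,\psi_b$ can be completed to local coordinates of $\mathbb R^n$ by a vector $v$ of dimension $\dim u-\beta$. In particular, $\beta=0$ if $k=L$.

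The point $(\eta(u),u)$ is thus determined by the following data:

* the vector $v$;
* one point of $\mathcal C$ for each $j$ with $\gamma_j=0$, and for each $i$ with exactly one vanishing multiplier;
* one point of $\mathcal D$ for each $i$ with $\rho_i=\sigma_i=0$.

We obtain a continuous injection from a neighborhood of $\bar u$ into a product of lines and closed half-planes of total dimension $\dim u$. By invariance of domain, its image is open in $\mathbb R^{\dim u}$. If a factor $\mathcal D$ were present, $\bar u$ would be mapped to the boundary of the product. Hence there is no such factor, and (R2) holds.

*Step 4: condition (R3).* Let $b_\nu$ denote the sign-constrained components of $b$. Since the image above is open, the graph of $\eta$ contains every point near $\bar x$ with
$$h=a=\psi_z=0,\qquad(b_\nu,\psi_{b_\nu})\in\mathcal C\ \text{ for all }\nu .$$
At such a point with all $b_\nu>0$, the vector $b$ is an unconstrained local minimizer of $\psi$, so $\psi_{bb}$ is positive semidefinite. By (T2), these points accumulate at every point of $Z$ near $\bar x$. (If $\beta=0$, they are the points of $Z$.) Therefore $\psi_{bb}$ is positive semidefinite on $Z$ near $\bar x$.

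Suppose that $\psi_{bb}(\bar x)d=0$ with $d\neq0$. The nonzero functional $M\mapsto d^TMd$ vanishes on the tangent space of the rank manifold through $\psi_{bb}(\bar x)$. It also vanishes on the range of the differential of $\psi_{bb}|_Z$, because $d^T\psi_{bb}d$ has a local minimum on $Z$ at $\bar x$. This contradicts (T3). So (R3) holds, and the induction is complete. □

THEOREM 5.2 *Let $\bar x$ be a regular solution of $P$. Every smooth program whose data are sufficiently $C^{L+1}$-close to those of $P$ near $\bar x$ has a regular solution near $\bar x$ with the same exponent $N$. In particular, the exact local rate $\tau^{1/F_{L+1}}$ holds for all programs sufficiently close to Example 2.1.*

PROOF. We keep all discrete choices made at $\bar x$. For $e=0$, the functions of $\Sigma_k$ are smooth expressions in the derivatives of the data of order at most $k$. The perturbed system $\Sigma_L$ is therefore $C^1$-close to a nonsingular square system, and it has a zero $\bar x'$ near $\bar x$.

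Applying (D2) from level $L$ downwards, we find that $\bar x'$ is a vertex of every perturbed $\Sigma_k$, with $g_J=0$ and $\psi_b=0$ at each level. The remaining requirements of Definition 2.2 are open conditions on derivatives of order at most $L+1$. So $\bar x'$ is a regular solution with the same weights. □

REMARK 5.1 The proof of Theorem 4.1(a) uses well-posedness only for $u\in U_k$. In both parts of that theorem we may therefore treat $\pi$ as an additional component of $u$ with base value $0$. It follows that $P(\pi)$ is well posed on $X$ for all small $\pi$. Near a regular program, the hypothesis of Theorem 5.1 thus holds on an open set of perturbations.

## 6. Convergence results for modified smoothing methods

In Example 2.1 the lowest response is $x^1=\max(-x^2,0)$. Following Chen and Mangasarian [3], we may replace it by
$$x^1=\mu\,\phi(-x^2/\mu),\qquad\mu>0, \tag{7}$$
where $\phi$ is convex and $\phi(t)-\max(t,0)\to0$ as $|t|\to\infty$. The barrier corresponds to $\phi(t)=\frac12(t+\sqrt{t^2+4})$ and $\mu=\sqrt\tau$.

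We assume that $\phi$ is definable in an o-minimal expansion of the real field. This covers the barrier, the function $\log(1+e^t)$, and all functions built piecewise from finitely many algebraic operations, exponentials and logarithms. We use the following facts [5]: derivatives and inverses of definable functions are definable, and a definable function of one variable is monotone near each end of its interval of definition.

THEOREM 6.1 *Let $\phi$ be as above and of class $C^\infty$, and let $L\ge4$. In Example 2.1 with $X_k=[-2^{L-k},2^{L-k}]$, replace level 1 by (7). Then, as $\mu\downarrow0$, the error in the optimal value is $\mu^{1/N_\phi+o(1)}$ for a number $N_\phi$ with*
$$F_{L-1}\le N_\phi\le F_L .$$

PROOF. *Step 1: auxiliary functions.* Let $t_-=\inf\{t:\phi'(t)>0\}\ge-\infty$. By definability, $\phi''>0$ on some interval $(t_-,t_0)$. There $\omega=\phi'/(1-\phi')$ is a coordinate with range $(0,\omega_0)$. Put
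$$A_3=\omega,\qquad A_4=(1-\phi')\frac{dt}{d\omega},\qquad A_{k+1}=-\frac{A_{k-1}'}{A_k'}\quad(k\ge4),$$
as functions of $\omega$. For positive definable $A_k$, the limit $\alpha_k=\lim_{\omega\downarrow0}\omega A_k'/A_k$ exists in $[-\infty,\infty]$. By l'Hôpital's rule it equals $\lim\log A_k/\log\omega$.

We have $\alpha_3=1$, and we claim that $\kappa=-\alpha_4$ lies in $[1,2]$. The form $\omega A_4\,d\omega=\phi'\,dt$ is integrable at $\omega=0$, so $\kappa\le2$. If $\kappa<1$, then $dt/d\omega=O(\omega^{\epsilon-1})$ for some $\epsilon>0$. In that case $t_-$ is finite and $\phi'(t)\ge c(t-t_-)^{1/\epsilon}$. This is impossible, since the smooth function $\phi'$ vanishes for $t\le t_-$.

Induction now shows, for $k\ge4$ and $\omega\downarrow0$, that
$$A_{k+1}\sim\Big|\frac{\alpha_{k-1}}{\alpha_k}\Big|\frac{A_{k-1}}{A_k},\qquad\alpha_{k+1}=\alpha_{k-1}-\alpha_k . \tag{8}$$
The $\alpha_k$ are finite, nonzero and alternate in sign. So for small $\omega$, consecutive functions $A_k$ are positive and strictly monotone in opposite directions.

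*Step 2: the reaction sets.* Let $\Gamma_k\subset Y_{k+1}$ be the smoothed reaction set of level $k<L$. The feasible set $\Gamma_{k-1}$ of player $k$ does not depend on $x^{k+1}$, and the exact responses are unique. By compactness and induction, $\Gamma_k$ is compact and has a point over every $x^{k+1}\in X_{k+1}$. Moreover, all smoothed responses tend uniformly to the exact ones as $\mu\downarrow0$. In particular, responses to small $x^{k+1}$ are near the origin for small $\mu$, and the leader's solutions tend to $0$.

The set $\Gamma_1$ is the curve $w_1=\mu\phi(t)$, $w_2=\mu(\phi(t)-t)$. Whenever $\Gamma_{k-1}$ is a smooth curve near the origin, a response of player $k<L$ near the origin satisfies
$$dw_{k-1}+w_{k+1}\,dw_k=0$$
along that curve.

For $k=2$ this gives $w_3=\phi'/(1-\phi')$. For $k=3$ it forces $dw_3/dt\ne0$. Hence $t\in(t_-,t_0)$, $w_3=\omega$ and $w_4=\mu A_4(\omega)$. For larger $k$ it shows that $w_{k+1}$ is a power of $\mu$ times $A_{k+1}(\omega)$.

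In each case $x^{k+1}=w_{k+1}-w_k$ is strictly monotone along the new curve. So the curve has at most one point over each $x^{k+1}$. Since a response exists, $\Gamma_k$ coincides with this curve in a neighborhood of the origin that is independent of small $\mu$.

*Step 3: the rate.* The leader's condition $dw_{L-1}+dw_L=0$ gives $w_{L-1}\asymp w_L$. By (8), $w_{k-1}\asymp w_kw_{k+1}$ for $4\le k<L$. Hence $w_k\asymp w_L^{F_{L+1-k}}$ for $3\le k\le L$. Finally,
$$\mu=\frac{w_4}{A_4(w_3)}=w_L^{\,F_{L-3}+\kappa F_{L-2}+o(1)} .$$
The theorem follows with $N_\phi=F_{L-3}+\kappa F_{L-2}$. □

The barrier has $\kappa=3/2$, in agreement with Example 2.1. The function $\log(1+e^t)$ has $\kappa=1$, which is the best value in this class.

The loss can be avoided by forming the optimality conditions of all followers first and smoothing only once. We define complementarity systems $\mathcal T_k$ in $x$ and a vector $m$ of multipliers. The system $\mathcal T_0$ is empty.

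Suppose that $\mathcal T_{k-1}$ reads $c_l=0$, $(G_i,H_i)\in\mathcal C$. Let $\nabla$ be the gradient with respect to $x^1,\dots,x^k$ and the multipliers of $\mathcal T_{k-1}$. With new multipliers $\zeta_l,\chi_j,\lambda_i,\theta_i$, the system $\mathcal T_k$ is
$$\begin{gathered}
c_l=0,\qquad\nabla f_k=\sum_l\zeta_l\nabla c_l+\sum_{j\in J_k}\chi_j\nabla g_{kj}+\sum_i\lambda_i\big(\theta_i\nabla G_i+(1-\theta_i)\nabla H_i\big),\\
(g_{kj},\chi_j)\in\mathcal C,\qquad(G_i,\theta_i)\in\mathcal C,\qquad(H_i,1-\theta_i)\in\mathcal C .
\end{gathered}\tag{9}$$
This is a way of writing C-stationarity [15]. It requires no knowledge of active sets, although its size grows exponentially with $k$.

THEOREM 6.2 *Let $\bar x$ be a regular solution of $P$. Then there is $\bar m$ such that $(\bar x,\bar m)$ is a local minimizer of*
$$\min f_L(x)\quad\text{s.t.}\quad g_{Lj}(x)\ge0,\ j\in J_L,\qquad(x,m)\text{ solves }\mathcal T_{L-1}, \tag{10}$$
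*at which (R1)–(R3) hold with positive multipliers. If every complementarity product in (10) is set equal to a small $\tau>0$, the resulting program has a unique local minimizer near $(\bar x,\bar m)$. Its distance from $(\bar x,\bar m)$ is $O(\sqrt\tau)$.*

PROOF. Conditions (R1)–(R3) with positive multipliers are MPEC-LICQ, MPEC-SC and MPEC-SOC of [2]. Under these conditions, the assertion about smoothing is [2, Theorem 5.1 and Corollary 5.2], with equality constraints admitted as in [2, Remark 1.2]. It remains to prove the first assertion.

Near a solution of $\mathcal T_k$, a pair with one positive member amounts to an equation for the other member. After this replacement we obtain a system $\hat\Sigma_k$ that has the solution as a vertex. We use it only for $\tau=0$. Let $K(\Sigma)$ be the common kernel of the differentials of the functions of $\Sigma$ at the vertex. We show by induction that, for $k<L$, there is a solution $(\bar x,\bar m)$ of $\mathcal T_k$ with the following properties.

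1. Locally, $\hat\Sigma_k(0)$ is the graph over $\Sigma_k(0)$ of a smooth map $x\mapsto m$.
2. The systems $\hat\Sigma_k$ and $\Sigma_k$ have equally many pairs.
3. The projection $(dx,dm)\mapsto dx$ maps $K(\hat\Sigma_k)$ injectively into $K(\Sigma_k)$.

This is trivial for $k=0$. Assume it for $k-1$, where $k\le L$, and let $\ell$ be the number of pairs.

*Step 1: transfer of (R1).* In both systems, the numbers of equations and of pairs add up to the number of variables other than $x^k,\dots,x^L$. This follows from (D1) and (9). For either system, (R1) therefore says that the subspace of $K$ given by $du=0$, $dg_J=0$ has the least possible dimension, $\dim x^k-\ell-|J|$. By property 3, (R1) passes from $\Sigma_{k-1}$ to $\hat\Sigma_{k-1}$.

*Step 2: transfer of (R2) and (R3).* Center the coordinates $(r,s,g_J,z,u)$ at the vertices. With $u$ variable, both feasible sets of level $k$ become neighborhoods of $0$ in the cone
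$$\mathcal K=\mathcal C^\ell\times\mathbb R^J_+\times\mathbb R^{\dim z+\dim u}.$$
By property 1, they are related by mutually inverse maps that extend smoothly and preserve $u$ and $f_k$. Since $\mathcal K$ spans the space, the differentials of these maps at $0$ are mutually inverse. We obtain a local diffeomorphism $\Phi$ that preserves $\mathcal K$ and $u$, with $\psi=\hat\psi\circ\Phi$ on $\mathcal K$.

The open faces of $\mathcal K$ are the components of the sets on which the lineality space of the tangent cone has constant dimension. Hence $\Phi$ permutes the faces. On $\{du=0\}$, its differential maps the $z$-space onto the $\hat z$-space. Modulo these spaces it permutes the coordinate half-axes and sends pairs to pairs. Therefore $\hat\psi_{\hat z}=0$ at the vertex, and the multipliers agree up to order and positive factors. This gives (R2).

It also shows that $\Phi$ maps the face $\mathcal K\cap\{a=0\}$ onto $\mathcal K\cap\{\hat a=0\}$. This face has nonempty interior in $\{a=0\}$. Differentiation along it gives $\psi_b=B^T(\hat\psi_{\hat b}\circ\Phi)$, where $B=\partial\hat b/\partial b$ is nonsingular. A second differentiation at $0$, where $\hat\psi_{\hat b}=0$, gives
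$$d\psi_b=B^T\,d\hat\psi_{\hat b}\circ d\Phi\qquad\text{on }\{da=0\}.$$
This proves (R3), and for $k=L$ it proves the theorem. By (D3), it also shows that $d\Phi^{-1}$ maps $K(\hat\Sigma_{k-1}')$ onto $K(\Sigma_k)$. On this space $d\Phi^{-1}$ is the projection to $dx$, because the space is tangent to the smallest face.

*Step 3: the induction for $k<L$.* In (9), we have $\chi_j=0$ for inactive $g_{kj}$, $\theta_i=0$ if $G_i>0$, and $\theta_i=1$ if $H_i>0$. Insert these equations and expand the gradient equation in the basis $\nabla(\hat h,\hat r,\hat s,g_J,\hat z)$. It then says that $\hat\psi_{\hat z}=0$ and that each remaining coefficient equals the corresponding partial derivative of $\hat\psi$. For a pair with $G_i=H_i=0$ at the vertex, (R2) lets us solve these relations as
$$\lambda_i=\hat\psi_{G_i}+\hat\psi_{H_i}>0,\qquad\theta_i=\hat\psi_{G_i}/\lambda_i .$$

Thus the new multipliers are smooth functions of the old variables. The same nonsingular elimination applies to the linearized equations.

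The remaining conditions are $\hat h=0$, $\hat\psi_{\hat z}=0$, and the complementarity of each of $\hat r_i,\hat s_i,g_j$ with its partial derivative. They have the same solutions, the same number of pairs with both members zero at the vertex, and the same kernel as $\hat\Sigma_{k-1}'$. This gives properties 2 and 3. By Lemma 3.1(a), $\hat\Sigma_{k-1}'(0)$ and $\Sigma_k(0)$ are the sets of local minimizers of level $k$, and these correspond under $\Phi$. This gives property 1. □

REMARK 6.1 Two situations lie outside the results above. We make no claim when a follower has several optimal responses. We also make no claim when (R1) fails for a follower. For programs that are not chains, the latter can happen stably even with two levels, see [1].
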